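# Tight Bounds for One-Pass Selection of Black-Box Kernels by Sketched Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

One-pass kernel selection by alignment must judge $N$ candidate kernels from a single buffer of $B$ examples. The incremental sketch of Zhang and Liao comes with an error bound of order $B^{-1/2}$ for each kernel. We determine the best possible accuracy, up to absolute constants, for learners that access inputs only through kernel values and may keep any numerical side information. The stream is arbitrary but fixed in advance, and its length is known and at least a constant multiple of $B$. For the worst set of $2\le N\le 2^B$ bounded kernels, with $L=\log_2N$, the optimal expected error in estimating all the alignments is $\Theta(L/B)$. The optimal expected loss of alignment in selecting one kernel is

$$\Theta\!\left(\frac1B\min\left\{L,\ \sqrt{L\log_2(2B/L)}\right\}\right).$$

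Thus one can select among $2^B$ kernels with loss $O(B^{-1/2})$, although estimating all their alignments incurs constant error. We also prove that, in dimension $4B+2$, any two Gaussian widths force a loss of $\Omega(1/B)$, and of $\Omega(B^{-1/2})$ for deterministic learners.

## 1 Introduction

Kernel alignment scores a kernel by the agreement between its kernel matrix and the labels [Cristianini *et al.*, 2001]. For balanced classes, it is proportional to the squared empirical maximum mean discrepancy (MMD) between the classes [Gretton *et al.*, 2012]. Computing it exactly involves every pair of examples.

In the online setting, most examples must be discarded before the rest arrive. Zhang and Liao (2018) proposed the incremental sketched kernel alignment (ISKA), which scores all candidates on one reservoir-style buffer of $B$ examples, and they stated an $O(B^{-1/2})$ bound on its deviation from the population MMD. This raises the question of how much accuracy one buffer can deliver when $N$ kernels must share it. The difficulty is that the examples which summarize the stream well for one kernel may summarize it badly for another.

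Several methods improve on sampling for a single kernel. Nyström embeddings project the data onto landmarks [Chatalic *et al.*, 2022] and admit computable error certificates [Kohout, 2026], but the landmarks must be available when the data are read. Gopalan *et al.* (2025) improved on sampling for pairwise averages by a debiasing protocol with two rounds of communication. The closest work is on thinning [Alweiss *et al.*, 2021; Dwivedi and Mackey, 2022; Shetty *et al.*, 2022], which integrates a fixed function with dimension-free error $1/B$, up to logarithmic factors. Its retained examples depend on the kernel, and applying its guarantee to the sum of $N$ kernels costs a factor $\sqrt N$. The best bound we know how to derive from earlier work is therefore the smaller of $\widetilde O(\sqrt N/B)$ and the sampling bound $O(\sqrt{\ln N/B})$. The lower bounds for budgeted kernel methods of Cesa-Bianchi *et al.* (2015) and Li and Liao (2024) concern prediction loss rather than alignment.

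In this paper, we find the minimax rates of estimation and selection for all $2\le N\le2^B$, with black-box kernels and a stream fixed in advance. For estimation, a uniformly sampled buffer is already optimal if it is used with a projection correction. For selection, we let the kernels share random deletions but keep separate weights, and we penalize a kernel when its weights show that the deletions were bad for it. Matching lower bounds show that the two tasks are equally hard when $N\le B$, and that they separate for much larger candidate sets.

## 2 Notations and Preliminary

Let $[T]=\{1,\dots,T\}$, and let $\mathcal S=\{(x_t,y_t)\}_{t=1}^T$ be a stream with $y_t\in\{-1,+1\}$. Let $\mathcal K$ be a list of $N$ positive semidefinite kernels with $\kappa(x,x)\le1$. For each $\kappa\in\mathcal K$, define in its reproducing kernel Hilbert space

$$z_t=y_t\kappa(\cdot,x_t),\qquad \mu=\frac1T\sum_{t=1}^Tz_t,\qquad \mathcal C(\kappa)=\|\mu\|^2=\frac1{T^2}\sum_{s,t}y_sy_t\kappa(x_s,x_t).$$

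We call $\mathcal C(\kappa)\in[0,1]$ the *alignment*, and attach a subscript $\kappa$ to other quantities only when needed. For balanced classes, the criterion sketched by ISKA equals $4\mathcal C(\kappa)$.

A *learner with budget $B$* knows $T$ and keeps at most $B$ examples between rounds. At round $t$, it sees $y_t$ and may evaluate any candidate on any pair drawn from the buffer and $x_t$. It has no other access to the inputs, and a discarded example never returns. It may randomize and remember any numbers it has computed. The stream does not depend on the learner's coins.

After round $T$, the learner outputs estimates $\widehat{\mathcal C}(\kappa)$ or a candidate $\hat\kappa$. The minimax *estimation error* and *selection loss* are

$$\mathrm{Est}=\inf_{\text{learner}}\sup_{\mathcal K,\mathcal S}\mathbb E\max_{\kappa}\big|\widehat{\mathcal C}(\kappa)-\mathcal C(\kappa)\big|,\qquad \mathrm{Sel}=\inf_{\text{learner}}\sup_{\mathcal K,\mathcal S}\mathbb E\Big[\max_\kappa\mathcal C(\kappa)-\mathcal C(\hat\kappa)\Big].$$

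Selecting the largest estimate gives $\mathrm{Sel}\le2\,\mathrm{Est}$. Both quantities are nondecreasing in $N$, since candidates can be repeated. Throughout, $2\le N\le2^B$ and

$$L=\log_2N\in[1,B],\qquad \Lambda=\log_2(2B/L)\ge1.$$

For the upper bounds we assume $T>B\ge5$, as the other cases are trivial.

We use two standard facts. By Jensen's inequality,

$$\mathbb Ee^{X_j}\le c\ \text{ for all } j\in[M]\quad\Longrightarrow\quad\mathbb E\max_jX_j\le\ln(cM).\tag{1}$$

Next, let $\mathcal C_n$ be the alignment of $n$ independent uniform draws from $\mathcal S$. Its bias is at most $1/n$, and changing one draw changes it by at most $4/n$. The bounded differences inequality gives

$$\mathbb E\max_\kappa|\mathcal C_n(\kappa)-\mathcal C(\kappa)|=O\big(\sqrt{L/n}\big).\tag{2}$$

## 3 Projected Alignment Sketch

In this section, we define the sketch used for estimation. Like the Projectron [Orabona *et al.*, 2008], it projects arriving examples onto the buffer. It then restores the lost component in expectation.

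Split $[T]$ into $b\le T$ consecutive nonempty blocks $I_1,\dots,I_b$, each of size at most $2T/b$. Draw $t_k\in I_k$ uniformly and independently, and store example $t_k$ when it arrives. All kernels use the same stored examples. Let $P_k$ be the orthogonal projection onto the span of $z_{t_1},\dots,z_{t_k}$, with $P_0=0$. Define

$$\mu_k=\frac1T\sum_{t\in I_k}z_t,\qquad r_k=\frac{|I_k|}T(I-P_{k-1})z_{t_k},\qquad \hat\mu=\sum_{k=1}^b(P_{k-1}\mu_k+r_k).\tag{3}$$

The computation is incremental. During block $k$, we accumulate the inner products $\langle\mu_k,z_{t_j}\rangle$ for $j<k$. At the end of the block, we obtain $P_{k-1}\mu_k$ and $r_k$ as combinations of stored examples from their Gram matrix.

We run two independent copies $\hat\mu,\hat\mu'$ with $b=\lfloor B/2\rfloor$, and output

$$\widehat{\mathcal C}(\kappa)=\langle\hat\mu,\hat\mu'\rangle.\tag{4}$$

## 4 Kernel Selection by Penalized Halving

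In this section, we give a selection approach for large candidate sets. Selection only requires that no kernel is badly overrated and that one best kernel is not badly underrated. We therefore maximize a penalized score, in the spirit of Maurer and Pontil (2009).

### 4.1 Shared Deletions with Separate Weights

Let $b=\lfloor B/5\rfloor$ and $h=\lceil\log_2(T/b)\rceil$. We arrange the buffer in levels $h,h-1,\dots,0$ of unequal capacities, as in the quantile sketch of Karnin *et al.* (2016). Level $i$ has *mass* $a_i=2^{h-i}/T$. For $i\ge1$, its batch size and ridge parameter are

$$W_i=\lceil b/i^2\rceil,\qquad \tau_i=16\Lambda i^2.$$

An example enters level $h$ with weight $w=1$ for every kernel. At level $i$, it represents the vector $a_iwz$.

The HALVE process acts on a batch of $n$ examples at level $i\ge1$, indexed locally by $[n]$. For each kernel, write $Zu=\sum_qu(q)z_q$ for $u\in\mathbb R^n$, and let $A=Z^*Z+\tau_iI$. Apply Gram–Schmidt, without normalization, to the coordinate vectors $e_n,\dots,e_1$ in the inner product given by $A$. This yields $A$-orthogonal vectors $u_p$ with $u_p(p)=1$ and $u_p(q)=0$ for $q<p$.

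For $p=1,\dots,n$, draw one fair sign $\epsilon_p$, shared by all kernels, and perform two steps.

- **REWEIGHT.** For each kernel, call the step *light* if the current weight satisfies $|w_p|\le2$, and *heavy* otherwise. In a light step, add $\epsilon_pw_pu_p(q)$ to $w_q$ for every $q>p$. In a heavy step, change no weight.
- **MOVE.** If $\epsilon_p=+1$, move example $p$ with its weights to level $i-1$. Otherwise discard it.

Each kernel also has a penalty $\Pi$, initially zero. The batch increases it by

$$a_i\Big\|\sum_{p\text{ heavy}}\epsilon_pw_pz_p\Big\|,\tag{5}$$

which is computable from the Gram matrix of the batch.

Directions of this kind come from the Gram–Schmidt walk [Bansal *et al.*, 2018] and its ridge form [Harshaw *et al.*, 2024]. There they influence the final signs. Here the signs are independent of the kernels, so that all kernels can share one buffer.

### 4.2 Selection Rule

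Independently of the signs, store a *pilot sample* of $b$ uniform draws from the stream, and let $f$ be the mean of their vectors $z_t$. Then

$$\|f\|\le1,\qquad \mathbb E\|f-\mu\|^2\le1/b.\tag{6}$$

Once all levels above $0$ have been emptied, let $\tilde\mu=a_0\sum wz$, summed over level $0$, and define

$$\mathrm{score}(\kappa)=2\langle f,\tilde\mu\rangle-\|f\|^2-2\Pi.\tag{7}$$

**Algorithm 1: Penalized Halving**

1. Draw the positions of the pilot sample.
2. For $t=1,\dots,T$:
   - Put example $t$ in level $h$, and also in the pilot sample if it was drawn.
   - While some level $i\ge1$ holds at least $W_i$ examples, apply HALVE to its $W_i$ oldest.
3. For $i=h,\dots,1$, empty level $i$ by applying HALVE to batches of size $W_i$, the last possibly smaller.
4. Output a kernel maximizing (7).

If level $0$ ever exceeds $2b$ examples, the algorithm aborts and outputs an arbitrary kernel. Between rounds it holds at most $b+2b+\sum_{i\ge1}(W_i-1)\le5b\le B$ examples.

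## 5 Theoretical Analysis

In this section, we state the main result, prove its upper bounds, and analyze the computational complexities. Section 6 proves the lower bounds.

**Theorem 1.** *There is an absolute constant $c_0$ such that, in the model of Section 2, for all $B\ge1$, $2\le N\le2^B$ and $T\ge c_0B$,*

$$\mathrm{Est}=\Theta\Big(\frac LB\Big),\qquad \mathrm{Sel}=\Theta\Big(\frac{\min\{L,\sqrt{L\Lambda}\}}B\Big).$$

*The implied constants are absolute.*

### 5.1 Unbiasedness and Estimation Error

**Theorem 2.** *The estimate (4) is unbiased, and with $b=\lfloor B/2\rfloor$,*

$$\mathbb E\max_\kappa|\widehat{\mathcal C}(\kappa)-\mathcal C(\kappa)|\le\frac{12\ln(2N)+3}{b}.$$

*Proof.* Let $\mathbb E_{k-1}$ denote expectation given $t_1,\dots,t_{k-1}$. Since $\mathbb E_{k-1}r_k=(I-P_{k-1})\mu_k$, we have

$$\hat\mu-\mu=\sum_k(r_k-\mathbb E_{k-1}r_k).$$

Thus $\mathbb E\hat\mu=\mu$, and (4) is unbiased by independence.

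Fix $g$ with $\|g\|\le1$, and put $\alpha_k=\frac b4\langle g,r_k\rangle$. On every outcome, the $r_k$ are pairwise orthogonal and have norm at most $2/b$. Bessel's inequality gives $\sum_k\alpha_k^2\le1/4$.

Since $1+\alpha_k>0$ and $\mathbb E_{k-1}(1+\alpha_k)\le e^{\mathbb E_{k-1}\alpha_k}$,

$$\mathbb E\prod_k(1+\alpha_k)e^{-\mathbb E_{k-1}\alpha_k}\le1.$$

Using $1+\alpha\ge e^{\alpha-\alpha^2}$ for $|\alpha|\le1/2$, we get $\mathbb E\exp(\frac b4\langle g,\hat\mu-\mu\rangle)\le e^{1/4}$. By (1), any vectors $g_\kappa$ that have norm at most $1$ and are independent of the sketch satisfy

$$\mathbb E\max_\kappa|\langle g_\kappa,\hat\mu_\kappa-\mu_\kappa\rangle|\le\frac{4\ln(2N)+1}b.\tag{8}$$

Finally,

$$\widehat{\mathcal C}-\mathcal C=\langle\hat\mu',\hat\mu-\mu\rangle+\langle\mu,\hat\mu'-\mu\rangle,$$

where $\|\mu\|\le1$ and, by (3), $\|\hat\mu'\|\le2$. Apply (8) to both terms. □

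**Remark 1.** Error $O(L/b)$ is also attainable at each round $t$ without knowing $T$, with budget $O(b)$ and $O(b\ln T)$ insertions. On each epoch $[2^e,2^{e+1})$, run (3) with $\min\{2^e,\lceil b2^{-j/2}\rceil\}$ blocks for every $0\le j\le\lceil\log_2b\rceil$, treating vectors that have not arrived as zero. When the epoch is $j$ epochs old, use sketch $j$ and discard those of smaller index. The storage is at most $\sum_j(j+1)\lceil b2^{-j/2}\rceil=O(b)$.

Combine the sketches with weights $2^e/t\le2^{-j}$, so that the result has norm at most $4$. A sketch with singleton blocks is exact, and by (8) every other one contributes $O(2^{-j/2}L/b)$. Epochs with no remaining sketch have total weight at most $1/b$. The last step of the proof above now applies.

### 5.2 Selection Loss

**Lemma 1.** *In every batch at level $i$, for each kernel, each $q\in[n]$ and each $g$ with $\|g\|\le1$,*

$$\sum_{p<q}u_p(q)^2\le\frac1{\tau_i},\qquad \sum_p\langle g,Zu_p\rangle^2\le1+\tau_i.$$

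*Proof.* Orthogonalization does not increase norms, so $d_p=u_p^\top Au_p\le A_{pp}\le1+\tau_i$. The $u_p$ form an $A$-orthogonal basis, so $\sum_pu_pu_p^\top/d_p=A^{-1}$. Hence

$$\sum_pu_pu_p^\top\preceq(1+\tau_i)A^{-1}.$$

Taking the $q$-th diagonal entry, with $A^{-1}\preceq I/\tau_i$ and $u_q(q)=1$, gives the first bound. The second follows from $Z(Z^*Z+\tau_iI)^{-1}Z^*\preceq I$. □

**Theorem 3.** *Algorithm 1 has expected selection loss $O(\sqrt{L\Lambda}/B)$.*

*Proof.* We analyze the algorithm without its abort rule. Assign an independent sign to each pair of an example and a level $i\ge1$. An example reaches level $i$ exactly when its own signs at levels $h,\dots,i+1$ are positive. The number $n_i$ of such examples is binomial with mean $T2^{i-h}\le2^ib$. Chebyshev's inequality gives $\Pr[n_0>2b]\le1/b$, so the abort rule adds at most $1/b$ to the loss.

Level $i\ge1$ processes $m_i=\lceil n_i/W_i\rceil$ batches, and

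$$\mathbb Em_i\le2^{i+1}i^2,\qquad a_i\le2^{1-i}/b.\tag{9}$$

*Step 1: decomposition.* Consider the sum of the vectors represented in all levels. An arrival adds $z_t/T$. Since $a_{i-1}=2a_i$, a light step adds $\epsilon_pa_iw_pZu_p$ and a heavy step adds $\epsilon_pa_iw_pz_p$. Let $R$ and $H$ be the totals over light and heavy steps. Then

$$\tilde\mu=\mu+R+H,\qquad \|H\|\le\Pi.$$

Since $2\langle f,\mu\rangle-\|f\|^2=\mathcal C-\|f-\mu\|^2$, every kernel satisfies

$$-\|f-\mu\|^2-4\Pi\ \le\ \mathrm{score}-\mathcal C-2\langle f,R\rangle\ \le\ 0.$$

Fix a best kernel, marked by $*$. It does not depend on the coins, so $\mathbb E\langle f_*,R_*\rangle=0$. Apply the upper inequality to $\hat\kappa$ and the lower one to the best kernel. With (6), the expected loss is at most

$$2\,\mathbb E\max_\kappa\langle f_\kappa,R_\kappa\rangle+4\,\mathbb E\Pi_*+1/b.\tag{10}$$

*Step 2: light steps.* Condition on the pilot sample and reveal the signs in order of use. Then $\langle f,R\rangle=\sum\epsilon c$, where each coefficient $c$ is determined before its sign $\epsilon$. By Lemma 1,

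$$\sum c^2\le Q:=\sum_{i=1}^h4a_i^2(1+\tau_i)m_i.$$

The variable $Q$ is the same for all kernels. From $\cosh x\le e^{x^2/2}$ we obtain $\mathbb E\exp(\lambda\langle f,R\rangle-\lambda^2Q/2)\le1$ for every $\lambda>0$. Hence (1) gives

$$\mathbb E\max_\kappa\langle f_\kappa,R_\kappa\rangle\le\frac{\ln N}\lambda+\frac\lambda2\,\mathbb EQ.$$

By (9), $\mathbb EQ=O(\Lambda b^{-2}\sum_ii^42^{-i})=O(\Lambda/b^2)$. Optimizing $\lambda$ bounds the first term of (10) by $O(\sqrt{L\Lambda}/b)$.

*Step 3: heavy steps.* Consider only the best kernel. Fix an example and a level $i\ge1$, and condition on the example reaching that level. This fixes only its own signs. Let $w$ be its weight when it is processed at level $i$.

The difference $X=w-1$ is a martingale sum driven by the signs of other examples, which remain fair. Only light steps change the weight, and the example lies in one batch per level. By Lemma 1, the squared coefficients sum to at most

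$$\sum_{j\ge i}\frac4{\tau_j}\le\frac1{2\Lambda i}.$$

The exponential bound used in Step 2 now gives $\Pr[|X|>x]\le2e^{-\Lambda ix^2}$. If $|w|>2$, then $|X|>1$ and $|w|\le2|X|$. Integrating the tail,

$$\mathbb E\big[w^2\mathbf 1_{|w|>2}\big]\le8\Big(1+\frac1{\Lambda i}\Big)e^{-\Lambda i}\le16\cdot2^{-(\Lambda+i-1)}=\frac{16L}{B}\,2^{-i}.$$

Let $Y_i$ be the sum of $w^2$ over the heavy steps at level $i$. Summing over examples and using $\mathbb En_i\le2^ib$, we get $\mathbb EY_i\le16Lb/B\le4L$.

Within each batch, the terms $\epsilon_pw_pz_p$ of (5) are martingale differences. The squares of the norms in (5), summed over the batches of level $i$, therefore have expectation at most $\mathbb EY_i$. By Cauchy–Schwarz and (9),

$$\mathbb E\Pi_*\le\sum_ia_i\sqrt{\mathbb Em_i\,\mathbb EY_i}=O\Big(\frac{\sqrt L}b\sum_ii\,2^{-i/2}\Big)=O\Big(\frac{\sqrt L}b\Big).$$

Substituting into (10) completes the proof. □

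Theorems 2 and 3, together with $\mathrm{Sel}\le2\,\mathrm{Est}$, give the upper bounds of Theorem 1.

### 5.3 Computational Complexities

Both methods use $O(BT)$ kernel evaluations per candidate in expectation. For Algorithm 1, this follows from $W_i\le b$ and $\sum_i\mathbb En_i\le2T$. If $T>B^2$, we can first replace the stream by $B^2$ uniform draws, taken in stream order. By (2), this adds only $O(\sqrt L/B)$ to the error, although it forfeits exact unbiasedness. Table 1 lists the resulting costs. The gain in accuracy requires more side memory than plain sampling.

| Method | Selection loss | Insertions | Evaluations per kernel | Side memory |
|---|---|---|---|---|
| Uniform sample | $\sqrt{L/B}$ | $B$ | $B^2$ | $N+B$ |
| Projected sketch | $L/B$ | $B$ | $B^3$ | $NB^2$ |
| Algorithm 1 | $\sqrt{L\Lambda}/B$ | $B^2$ | $B^3$ | $NB+B^2$ |

Table 1: Upper bounds in expectation, up to constants, for known $T$ (side memory counts real numbers).

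## 6 Lower Bounds

This section constructs hard streams. Each one shows many points and then probes some of them after the buffer has been chosen, as in the index problem [Kremer *et al.*, 1999].

### 6.1 Two Gaussian Widths

**Theorem 4.** *Fix $0<\sigma_1<\sigma_2$, and let $\kappa_j(x,x')=\exp(-\|x-x'\|^2/(2\sigma_j^2))$ on $\mathbb R^{4B+2}$. There is $c>0$, depending only on the widths, such that for $T\ge B/c$ every learner has expected selection loss at least $c/B$ on some stream. Every deterministic learner has loss at least $c/\sqrt B$ on some stream.*

*Proof.* Let $\phi(u)=e^{-u/(2\sigma_2^2)}-e^{-u/(2\sigma_1^2)}\in[0,1]$ for $u\ge0$. Since $\phi(0)=0<\phi'(0)$, we can rescale the space and both widths so that $\phi'\ge\theta>0$ on $[0,4]$. The better kernel is determined by the sign of

$$T^2\big(\mathcal C(\kappa_2)-\mathcal C(\kappa_1)\big)=\sum_{s,t}y_sy_t\,\phi(\|x_s-x_t\|^2).\tag{11}$$

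Let $e_0,\dots,e_{4B+1}$ be orthonormal. For a small constant $\gamma>0$ and $T\ge B/\gamma$, put $\ell=\lfloor\gamma T/B\rfloor$ and $n=4B\ell$. Choose $n'\in\{n,n+1\}$ so that $T-n-n'=2M$ is even. The stream has three parts:

1. $\ell$ positive copies of each of $e_1,\dots,e_{4B}$.
2. $n'$ positive copies of a vector $v$, which is either $e_0$ or $v_U=k^{-1/2}\sum_{j\in U}e_j$ for a set $U\subseteq[4B]$ of size $k$.
3. $M$ positive copies of $\rho e_{4B+1}$ and $M$ negative copies of $-\rho e_{4B+1}$.

The first two parts contribute $F(v)\in[0,(n+n')^2]$ to (11). The value $F(v_U)$ depends on $U$ only through $k$, and

$$F(e_0)-F(v_U)=2k\ell n'\big[\phi(2)-\phi(2-2/\sqrt k)\big]\ge4\theta\sqrt k\,\ell n.$$

The cross terms with the third part cancel. That part contributes $-2M^2\phi(4\rho^2)$, which covers $[-8\theta M^2,0]$ as $\rho$ ranges over $[0,1]$. For small $\gamma$, we have $(n+n')^2\le8\theta M^2$, so we can choose $\rho$ to cancel the midpoint of $F(e_0)$ and $F(v_U)$. The two cases then have opposite best kernels, and a wrong choice loses at least

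$$2\theta\sqrt k\,\ell n/T^2\ge2\theta\gamma^2\sqrt k/B.$$

If no $e_j$ with $j\in U$ is buffered after the first part, the two cases give identical observations. For a randomized learner, take $k=1$, with $U$ uniform and the two cases equally likely. The observations coincide with probability at least $3/4$, so the learner errs with probability at least $3/8$. For a deterministic learner, let $U$ consist of $k=B$ unbuffered indices. The learner then errs in one of the two cases. □

Theorem 4 gives both lower bounds of Theorem 1 when $L<64$. From now on, assume $L\ge64$ and $T\ge18B$.

### 6.2 Streams for Many Kernels

An input now consists of $N$ feature vectors, $x=(x^{(1)},\dots,x^{(N)})$, and the candidates are

$$\kappa_j(x,x')=\exp\big(-\|x^{(j)}-x'^{(j)}\|^2/2\big).$$

All feature vectors will have unit norm, so $\kappa_j(x,x')=\exp(\langle x^{(j)},x'^{(j)}\rangle-1)$.

Fix integers $1\le s\le B/4$ and $1\le k\le m:=\lceil2B/s\rceil$. Take $m$ groups of $4s$ *sites*, so that there are at most $9B$ sites. For each $j\in[N]$ and $g\in[m]$, fix a *cluster* $S_{j,g}$ of $s$ sites in group $g$. In feature $j$, all sites of $S_{j,g}$ equal the basis vector $e_g$. Every other site receives its own basis vector, different from $e_0,\dots,e_m$.

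The first $\lceil T/2\rceil$ examples are positive. They consist of $\ell=\lfloor T/(18B)\rfloor$ copies of each site, padded with copies of one extra input that uses a fresh basis vector in every feature.

The remaining examples are negative copies of one input $v$. It is specified by sets $J_j\subseteq[m]$, each empty or of size $k$:

$$v^{(j)}=e_0\ \text{ if }J_j=\emptyset,\qquad v^{(j)}=k^{-1/2}\sum_{g\in J_j}e_g\ \text{ otherwise}.$$

The clusters have the same number and size for all kernels. Hence, for some $\mathcal C_0$ independent of $j$,

$$\mathcal C(\kappa_j)=\mathcal C_0-\Delta\,\mathbf 1_{J_j\ne\emptyset},\qquad \Delta=\frac{2ks\ell\lfloor T/2\rfloor}{T^2}\cdot\frac{e^{1/\sqrt k}-1}{e}\ge\frac{s\sqrt k}{150B}.\tag{12}$$

The inequality uses $\ell\ge T/(36B)$ and $\lfloor T/2\rfloor\ge T/3$.

We will fix the clusters and draw the $J_j$ at random. It suffices to bound the average loss or error for each fixed outcome of the learner's coins. The set $\mathcal V$ of sites buffered after the first half is then fixed, and $|\mathcal V|\le B$. We need two observations.

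- At least $m/2$ groups contain at most $s$ sites of $\mathcal V$, since $B/s\le m/2$.
- Every later kernel value available to the learner, and hence its output, is determined by $O=(O_1,\dots,O_N)$, where $O_j=\{g\in J_j:S_{j,g}\cap\mathcal V\ne\emptyset\}$.

### 6.3 Estimation

*Proof of the lower bound on $\mathrm{Est}$.* Let $s=\lfloor L/4\rfloor$ and $k=1$. Since $\binom{4s}s\le N$, we can choose the clusters so that every $s$-subset of every group is the cluster of some kernel.

Draw $G\in[m]$ uniformly. Independently for each $j$, let a fair bit decide whether $J_j$ is $\{G\}$ or empty. With probability at least $1/2$, group $G$ contains at most $s$ sites of $\mathcal V$. Then some $j$, determined by $G$ and $\mathcal V$, has $S_{j,G}\cap\mathcal V=\emptyset$. Given $G$, the bit of this kernel is independent of $O$, so by (12) its estimate has expected error at least $\Delta/2$. Thus $\mathrm{Est}\ge\Delta/4=\Omega(L/B)$. □

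### 6.4 Selection

For selection, one badly summarized kernel is not enough. We need the buffer to miss many clusters of a typical kernel, even if the learner knows all the clusters.

**Lemma 2.** *Let $\nu=m2^{-s-1}$. If $\nu\ge32$ and $N\ge2^{9s}$, the clusters can be chosen so that, for every set $\mathcal V$ of at most $B$ sites, at least $N/2$ kernels have at least $\nu/2$ clusters disjoint from $\mathcal V$.*

*Proof.* Choose all clusters uniformly and independently, and fix $\mathcal V$. In a group containing at most $s$ sites of $\mathcal V$, a cluster avoids $\mathcal V$ with probability at least $\binom{3s}s/\binom{4s}s\ge2^{-s}$.

For each kernel, the number of such clusters is a sum of independent indicators with mean at least $\nu$. By Chernoff's bound, it is below $\nu/2$ with probability at most $e^{-\nu/8}$. The probability that this happens for at least $N/2$ kernels is at most

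$$2^Ne^{-N\nu/16}\le e^{-N\nu/32}=\exp(-Nm2^{-s-6})\le e^{-4sm}.$$

There are at most $2^{4sm}$ sets $\mathcal V$, so a union bound proves the claim. □

*Proof of the lower bound on $\mathrm{Sel}$.* Set

$$s=\big\lfloor\min\{L/64,\Lambda\}\big\rfloor,\qquad k=\big\lfloor L/(64s)\big\rfloor.$$

Both are positive integers, with $L/128\le sk\le L/64$ and $2^s\le2B/L$. It follows that $s\le B/4$, $N\ge2^{9s}$, and

$$m\ge\nu\ge\frac{B}{s2^s}\ge\frac L{2s}\ge32k.$$

Fix clusters as in Lemma 2. Call a kernel *poorly covered* if at least $\nu/2$ of its clusters avoid the buffer $\mathcal V$. At least half of the kernels are poorly covered.

Draw $j^\star\in[N]$ uniformly. Let $J_{j^\star}=\emptyset$, and let the other $J_j$ be independent uniform $k$-subsets of $[m]$. By (12), any output other than $j^\star$ loses $\Delta$.

Let $\mathbb Q$ be the law of $O$ when all $N$ sets are independent uniform $k$-subsets. For a poorly covered kernel $j$,

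$$\mathbb Q[O_j=\emptyset]\ge\Big(\frac{\nu/2-k}m\Big)^k\ge2^{-(s+3)k}\ge2^{-4sk}\ge N^{-1/16}.$$

The coordinates of $O$ are independent under $\mathbb Q$. Therefore the law of $O$ given $j^\star=j$ is $\mathbb Q$ conditioned on $O_j=\emptyset$. Writing $\psi(O)$ for the learner's output, we obtain

$$\Pr[\psi(O)=j\mid j^\star=j]\le N^{1/16}\,\mathbb Q[\psi(O)=j].$$

Sum this over the poorly covered kernels, and bound the success probability by $1$ for the others:

$$\Pr[\psi(O)=j^\star]\le\frac12+\frac{N^{1/16}}N\le\frac34.$$

Hence $\mathrm{Sel}\ge\Delta/4\ge s\sqrt k/(600B)$. Finally,

$$s^2k\ge\frac L{128}\cdot\frac12\min\{L/64,\Lambda\},$$

so $\mathrm{Sel}=\Omega(\min\{L,\sqrt{L\Lambda}\}/B)$. This completes the proof of Theorem 1. □

**Remark 2.** The lower bounds that grow with $N$ use Gaussian kernels on separate groups of features. We do not claim the same growth for $N$ widths on common features. For such candidates, the upper bounds still apply, and Theorem 4 shows that they are tight for two widths.

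## 7 Conclusion

We have determined how accurately one buffer can estimate and maximize kernel alignment in one pass, for at most $2^B$ bounded black-box kernels and a stream fixed in advance. The sampling error $\sqrt{L/B}$ improves to $L/B$, and no buffer policy or side memory improves it further in the worst case. Selection has the rate $\min\{L,\sqrt{L\Lambda}\}/B$, which can be much smaller because the learner can detect and penalize the kernels that its buffer serves badly. The rate for $N>2^B$, and the dependence on $N$ for Gaussian widths alone, are not settled here.

## References

[Alweiss *et al.*, 2021] R. Alweiss, Y. P. Liu, and M. Sawhney. Discrepancy minimization via a self-balancing walk. In *STOC*, 2021.

[Bansal *et al.*, 2018] N. Bansal, D. Dadush, S. Garg, and S. Lovett. The Gram–Schmidt walk: A cure for the Banaszczyk blues. In *STOC*, 2018.

[Cesa-Bianchi *et al.*, 2015] N. Cesa-Bianchi, Y. Mansour, and O. Shamir. On the complexity of learning with kernels. In *COLT*, 2015.

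[Chatalic *et al.*, 2022] A. Chatalic, N. Schreuder, L. Rosasco, and A. Rudi. Nyström kernel mean embeddings. In *ICML*, 2022.

[Cristianini *et al.*, 2001] N. Cristianini, J. Shawe-Taylor, A. Elisseeff, and J. Kandola. On kernel-target alignment. In *NIPS*, 2001.

[Dwivedi and Mackey, 2022] R. Dwivedi and L. Mackey. Generalized kernel thinning. In *ICLR*, 2022.

[Gopalan *et al.*, 2025] P. Gopalan, R. Meka, P. Raghavendra, M. Singhal, and A. Wigderson. The communication complexity of distributed estimation. arXiv:2511.21015, 2025.

[Gretton *et al.*, 2012] A. Gretton, K. M. Borgwardt, M. J. Rasch, B. Schölkopf, and A. Smola. A kernel two-sample test. *Journal of Machine Learning Research*, 13:723–773, 2012.

[Harshaw *et al.*, 2024] C. Harshaw, F. Sävje, D. A. Spielman, and P. Zhang. Balancing covariates in randomized experiments with the Gram–Schmidt walk design. *Journal of the American Statistical Association*, 2024.

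[Karnin *et al.*, 2016] Z. Karnin, K. Lang, and E. Liberty. Optimal quantile approximation in streams. In *FOCS*, 2016.

[Kohout, 2026] J. Kohout. A fixed-landmark approximation of the maximum mean discrepancy: Guarantees and position among MMD estimators. arXiv:2612.22417, 2026.

[Kremer *et al.*, 1999] I. Kremer, N. Nisan, and D. Ron. On randomized one-round communication complexity. *Computational Complexity*, 8:21–49, 1999.

[Li and Liao, 2024] J. Li and S. Liao. Learnability in online kernel selection with memory constraint via data-dependent regret analysis. arXiv:2407.00916, 2024.

[Maurer and Pontil, 2009] A. Maurer and M. Pontil. Empirical Bernstein bounds and sample variance penalization. In *COLT*, 2009.

[Orabona *et al.*, 2008] F. Orabona, J. Keshet, and B. Caputo. The Projectron: A bounded kernel-based perceptron. In *ICML*, 2008.

[Shetty *et al.*, 2022] A. Shetty, R. Dwivedi, and L. Mackey. Distribution compression in near-linear time. In *ICLR*, 2022.

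[Zhang and Liao, 2018] X. Zhang and S. Liao. Online kernel selection via incremental sketched kernel alignment. In *IJCAI*, 2018.
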